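\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The price of chi-squared tests of homogeneity\\ for arbitrary sets of alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

key words: homogeneity, uniform consistency, chi-squared test, method of distances, nuisance parameter.

\begin{abstract}
Suppose some test distinguishes the hypothesis of homogeneity from a set of pairs of distributions, using $n$ observations from each sample. We show that a maximum of chi-squared statistics separates this set with $n^{3/2}$ observations, up to a logarithmic factor. Separation means that the ratio of the statistic to its null mean tends to infinity. The statistics depend on the set and on the unlabelled data, and nothing is assumed about the set or the distributions. The exponent $3/2$ is sharp, even for arbitrary suprema of quadratic statistics. For each fixed $k\ge2$, separation by statistics of degree $k$ may require $n^{1+1/k}$ observations, again up to a logarithmic factor. The densities in these examples are not uniformly bounded. For densities bounded by $2$ and $k=2$ we obtain a lower bound with exponent $15/14$.
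\end{abstract}

\section{Introduction}
Most nonparametric tests of homogeneity come from the method of distances. One evaluates a norm or a quadratic form at the difference $\hat F_n-\hat G_n$ of two empirical distribution functions. Consistency is then proved by showing that, under the alternative, this value is much larger than its fluctuations under the hypothesis $F=G$.

For chi-squared tests with a growing number $m$ of cells, Ermakov studied the sets of alternatives on which this method works, first for goodness of fit \cite{er97,er18} and then for homogeneity \cite{er21}. Let $p_j$ be the lengths of the cells, and let $r_j$, $s_j$ be their probabilities under $F$, $G$. In \cite{er21} uniform consistency is governed by the ratio
\begin{equation}\label{erm}
m^{-1/2}\,n\sum_{j=1}^m\frac{(r_j-s_j)^2}{p_j}.
\end{equation}
It is assumed there that $m=o(n)$, that the lengths are comparable, and that one of the densities is bounded in $\mathbb L_2$. The last assumption restrains the nuisance parameter, which is absent in goodness-of-fit testing.

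This criterion concerns one test. We ask how much the method as a whole can miss. Suppose a set of alternatives is uniformly consistent for \emph{some} test with $n$ observations. How many observations do quadratic statistics need, if cells, weights and kernels may be chosen from the pooled sample and any number of statistics may be combined?

We measure success as in (\ref{erm}): a statistic \emph{separates} a set of alternatives if its ratio to its null mean tends to infinity on that set. In the worst case the answer is $n^{3/2}$, up to logarithmic factors.
\begin{itemize}
\item Every set that is uniformly consistent with $n$ observations is separated by a maximum of chi-squared statistics with $N$ observations, if $N/(n^{3/2}\log^3n)\to\infty$ (Theorem \ref{th1}). The nuisance parameter is unrestricted.
\item Some sets are separated by one cubic statistic with $n$ observations, and by no supremum of quadratic statistics with $n^{3/2}/\log^3n$ observations. No fixed degree removes the polynomial loss (Theorem \ref{th2}).
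\item A polynomial loss, with the smaller exponent $15/14$, occurs already for densities bounded by $2$ (Theorem \ref{th3}).
\end{itemize}

Quadratic statistics and their maxima are known to attain minimax rates on many particular classes. Examples are smoothness classes \cite{from12,kbw,schrab} and discrete distributions separated in $\ell_1$ \cite{cdvv}; see \cite{lam} for local rates. The discrete case shows that an unknown common part of the two distributions can hide a signal \cite{batu,cdvv}, and our third theorem uses this idea. For the difficulty of finding testing rates over general classes, even in Gaussian noise, see \cite{jia}.

The closest comparison theorem that we know is due to Acharya et al.\ \cite{ach}. They give one test for discrete distributions that matches, with about $n^{3/2}$ observations, every $n$-sample test invariant under relabelling of the cells. They also show that about $n^{7/6}$ observations are necessary. Their loss is the cost of not knowing the alternative. In our problem the set of alternatives is known and the competing test is arbitrary, so the loss is caused by the form of the statistic.

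The letters $c$ and $C$ denote positive constants that may change from line to line. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\preceq$ is the semidefinite order. We write $\KL$ for relative entropy and $\mathcal I(\cdot\,;\cdot)$ for mutual information.

\section{Main results}
\subsection{Setup}
We observe independent samples $X_1,\ldots,X_N$ and $Y_1,\ldots,Y_N$ from distributions $F$ and $G$ on $[0,1]$. By Borel isomorphism this also covers multivariate data. For an arbitrary set $\Psi$ of pairs of distributions we test
\[
\mathbb H_0:\ F=G\qquad\text{versus}\qquad \mathbb H_1:\ (F,G)\in\Psi .
\]
For a test $K$ put $\alpha(K)=\sup_F\E_{F,F}K$ and $\beta(K,\Psi)=\sup_{\Psi}\E_{F,G}(1-K)$. We call $\Psi$ \emph{$(n,\kappa)$-distinguishable} if $\alpha(K)+\beta(K,\Psi)\le1-\kappa$ for some test using at most $n$ observations from each sample. A sequence $\Psi_n$ is \emph{uniformly consistent} if $\Psi_n$ is $(n,\kappa)$-distinguishable for a fixed $\kappa>0$ and all large $n$.

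Let $Z_i=(\min(X_i,Y_i),\max(X_i,Y_i))$. Let $\eps_i$ be the sign of $X_i-Y_i$, with ties broken by a fair coin. We call $Z=(Z_1,\ldots,Z_N)$ the \emph{unlabelled data}. It determines the pooled sample. Under $\mathbb H_0$, given $Z$, the vector $\eps$ is uniform on $\{-1,1\}^N$. Denote by $\E_0$ the average over uniform $\eps$ with $Z$ fixed, and put $\|T\|_p=(\E_0|T|^p)^{1/p}$.

A \emph{statistic of degree $k$} is a finite measurable function
\[
T=\sup_{i}|P_i(Z,\eps)|,
\]
where each $P_i$ is a polynomial of degree at most $k$ in $\eps$. The family may be infinite, and it may depend on $Z$ in any way.

The difference $\hat F_N-\hat G_N$ is linear in $\eps$. So every norm of it has degree one, for example the Kolmogorov--Smirnov and Kantorovich distances. Centred chi-squared statistics and kernel statistics \cite{gr12}, taken in absolute value, have degree two. So do their weighted maxima over any family of partitions or kernels.

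Statistics $T_n$ based on $N=N_n$ pairs of observations \emph{separate} the sets $\Psi_n$ if, for every $L>0$,
\[
\inf_{(F,G)\in\Psi_n}\PP_{F,G}(T_n>L\,\E_0T_n)\to1 .
\]
This is the general form of the requirement that (\ref{erm}) tend to infinity. The test $\mathbf 1\{T_n>\alpha^{-1}\E_0T_n\}$ has level at most $\alpha$ for every $F=G$, and under separation its type II error tends to zero uniformly.

Some margin is needed for the degree to have any meaning. Indeed, every nonempty critical region $A\subset\{-1,1\}^N$ can be written as $\{\max_{\sigma\in A}|N+\langle\sigma,\eps\rangle|\ge2N\}$. For this reason our lower bounds concern separation, and not the power of exactly calibrated suprema.

\subsection{Maxima of chi-squared statistics}
Let $\Pi$ be an orthogonal projection of rank $d$ in $\mathbb R^N$, chosen as a function of $Z$. Then $\|\Pi\eps\|^2$ is a chi-squared statistic with $d$ degrees of freedom, and its null mean is $d$. If the observations are distinct, it has the form
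\[
N\sum_{j=1}^d\Big(\int\phi_j\,d(\hat F_N-\hat G_N)\Big)^2
\]
used in \cite{er21}, with functions $\phi_j$ depending on $Z$ in place of cell indicators. A \emph{chi-squared maximum} is a statistic
\begin{equation}\label{max}
T=\max_i\frac{\big|\,\|\Pi_i\eps\|^2-d_i\big|}{\sqrt{d_is_i}+s_i},\qquad d_i=\operatorname{rank}\Pi_i,\quad s_i\ge1,\quad\sum_ie^{-s_i}\le1,
\end{equation}
where the finite family $(\Pi_i,s_i)$ depends on $Z$. An empty maximum equals zero.

The Hanson--Wright inequality \cite{rv} states that, for a vector $\xi$ of independent fair signs or standard normal variables,
\begin{equation}\label{hw}
\PP\big(|\,\|\Pi\xi\|^2-d|>C(\sqrt{dx}+x)\big)\le2e^{-x},\qquad x>0.
\end{equation}
Taking $x=ys_i$ with $y\ge1$, we see that (\ref{max}) exceeds $Cy$ with null probability at most $2e^{1-y}$. Hence $\E_0T$ is bounded by an absolute constant.

\begin{theorem}\label{th1}
For every $\kappa\in(0,1)$ there are $c,C_0>0$ with the following property. Let $\Psi$ be $(n,\kappa)$-distinguishable, and let $N\ge4$ satisfy $N\ge C_0n^{3/2}\log^2N$. Then there is a chi-squared maximum $T$, based on $N$ pairs of observations, such that
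\[
\inf_{(F,G)\in\Psi}\PP_{F,G}\Big(T\ge\frac{cN}{n^{3/2}\log^3N}\Big)\ge1-\frac{8n}{\kappa^2N}.
\]
In particular, every uniformly consistent sequence $\Psi_n$ is separated by chi-squared maxima if $N_n/(n^{3/2}\log^3n)\to\infty$.
\end{theorem}

The family of projections depends on $\Psi$ and may be very large. We make no claim about the cost of computing it.

\subsection{Statistics of fixed degree}
\begin{theorem}\label{th2}
Fix $k\ge2$. There are finite sets $\Psi_n$ of pairs of distributions with piecewise constant densities such that the following holds.

{\rm(i)} With $n$ pairs of observations, $\Psi_n$ is separated by the absolute value of a single polynomial of degree $k+1$. In particular, $\Psi_n$ is uniformly consistent.

{\rm(ii)} Let $N_n\le n^{1+1/k}/\log^3n$. For any statistics $T_n$ of degree $k$ based on $N_n$ pairs, and any fixed $L>1$ and $p\ge1$,
\begin{equation}\label{low}
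\limsup_{n\to\infty}\ \inf_{(F,G)\in\Psi_n}\PP_{F,G}\big(T_n>L\|T_n\|_p\big)\le L^{-p}.
\end{equation}
In particular, $T_n$ does not separate $\Psi_n$.
\end{theorem}

The right side of (\ref{low}) is the bound that Markov's inequality gives under the hypothesis. For $k=2$, Theorems \ref{th1} and \ref{th2} show that the exponent $3/2$ is exact. We do not know whether $1+1/k$ is exact for $k\ge3$.

\subsection{Alternatives with bounded densities}
The proof of Theorem \ref{th2} uses exponentially many cells and very large densities. Neither is necessary for a polynomial loss.

\begin{theorem}\label{th3}
There are finite sets $\Psi_n$ of pairs of distributions whose densities are bounded by $2$ and constant on each of $6\lceil n^{9/7}\rceil$ equal cells, such that the following holds. With $n$ pairs of observations, $\Psi_n$ is separated by the absolute value of a single cubic polynomial. If $N_n\le n^{15/14}/\log^3n$, then all statistics of degree two based on $N_n$ pairs satisfy {\rm(\ref{low})}.
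\end{theorem}

These densities satisfy the $\mathbb L_2$ bound of \cite{er21}, although the number of cells is larger than is allowed there. The exact exponent for bounded densities lies between $15/14$ and $3/2$, and we do not determine it.

\section{Proof of Theorems}
\subsection{Sign vectors that pass all chi-squared tests}
The main step in Theorem \ref{th1} is the next lemma. It says that a random sign vector whose chi-squared statistics all have null-like tails becomes invisible at signal-to-noise ratio about $N^{-1/3}$. In fixed dimension, matching two moments makes relative entropy vanish to third order in this ratio \cite{cnw}. We need an estimate that is uniform in the dimension and does not assume that moments match.

Let $\eps$ have a law $\nu$ on $\{-1,1\}^N$, and let $\xi$ be an independent standard normal vector. Put $V_t=\sqrt t\,\eps+\xi$. Denote by $R(t)$ the relative entropy of the law of $V_t$ with respect to $\mathcal N(0,(1+t)I)$.

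\begin{lemma}\label{l1}
Let $N\ge4$ and $L\ge1$. Suppose that, for every projection $\Pi$ of any rank $d$ and every integer $s\ge1$,
\begin{equation}\label{H}
\nu\big(|\,\|\Pi\eps\|^2-d|>L(\sqrt{ds}+s)\big)\le e^{-s}.
\end{equation}
If $R(t_0)\ge\kappa_1>0$ for some $t_0\in[1/N,1]$, then
\[
\Lambda:=(Nt_0^3)^{-1}\le C_1L^2\log^4N,
\]
where $C_1$ depends only on $\kappa_1$.
\end{lemma}

\begin{proof}
Suppose that $\Lambda>C_1L^2\log^4N$ with $C_1$ large. The constants $C$ below depend only on $\kappa_1$.

\emph{Step 1. An identity.} Put $\theta=\sqrt t\,\eps$, $V=V_t$, $a=t/(1+t)$ and
\[
\omega=\theta-aV=(1-a)\theta-a\xi,\qquad v(V)=\E[\omega\,|\,V],\qquad W(t)=\E\|v(V)\|^2 .
\]
Let $A=\mathbf{Cov}(\theta\,|\,V)$. This is the Jacobian of $\E[\theta\,|\,V]$. So the Jacobian of $v$ is
\begin{equation}\label{D}
D=A-aI=\E[\omega\omega^{\top}|\,V]-aI-vv^{\top},\qquad D\succeq-aI.
\end{equation}
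The function $\mathcal I(t)=\mathcal I(\eps;V_t)$ satisfies $2t\,\mathcal I'(t)=\E\tr A$ and $2t^2\,\mathcal I''(t)=-\E\|A\|^2$; see \cite{gsv,pp}. Since $\|\eps\|^2=N$, we have $R(t)=\frac N2\log(1+t)-\mathcal I(t)$ and $\E\|\omega\|^2=aN$. It follows that
\[
W=aN-\E\tr A=2tR',\qquad tW'=W-a^2N+\E\|A\|^2 .
\]
Expanding $\|A-aI\|^2$, we get
\begin{equation}\label{id}
\E\|D\|^2=tW'-(1-2a)W.
\end{equation}
The left side is nonnegative, so $W(t)(1+t)^2/t$ is nondecreasing. Integration of $R'=W/(2t)$ now gives
\begin{equation}\label{RW}
R(t)\le\tfrac12(1+t)W(t).
\end{equation}

\emph{Step 2. Choice of $t$.} Put $\gamma=1/\log N$. Since $W(u)\le N\min(u,1)$, the function $W(u)u^{\gamma-3}$ attains its maximum on $[t_0,\infty)$. From now on $t$ is a maximum point and $W=W(t)$. By (\ref{RW}) and maximality,
\[
\kappa_1(t/t_0)^{3-\gamma}\le W\le tN,\qquad tW'\le(3-\gamma)W,\qquad W(8t)\le512\,W.
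\]
As $t_0^{-\gamma}\le e$, the first relation gives $t^{2-\gamma}\le C/\Lambda$. Thus $t<1$, and
\begin{equation}\label{t}
t\le C\Lambda^{-1/2},\qquad t^3N\le CW/\Lambda,\qquad W\ge\kappa_1.
\end{equation}
For large $C_1$ we therefore have $t\le\min(1/8,\gamma/4)$ and $tL\log^2N\le1$. By (\ref{id}),
\begin{equation}\label{deg}
\E\|D\|^2\le(2-\gamma/2)W.
\end{equation}

For fixed $\theta$, expand $v(\theta+\xi)$ in Hermite polynomials of $\xi$. Let $w_j$ be the mean squared norm of the part of degree $j$, averaged over $\theta$. Then $\sum_jw_j=W$ and $\sum_jjw_j=\E\|D\|^2$. Hence (\ref{deg}) implies
\begin{equation}\label{w}
2w_0+w_1\ge\sum_j(2-j)w_j\ge\gamma W/2.
\end{equation}
The part of degree one is $\bar D\xi$, where $\bar D=\E[D\,|\,\theta]$. So $w_1=\E\|\bar D\|^2$. In the remaining steps we show that (\ref{H}) makes $w_0$ and $w_1$ too small for (\ref{w}).

\emph{Step 3. Statistics selected with little information.} For a projection $\Pi$ of rank $d$,
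\[
\|\Pi\omega\|^2-ad=(1-a)^2t(\|\Pi\eps\|^2-d)+a^2(\|\Pi\xi\|^2-d)-2a(1-a)\sqrt t\,\langle\Pi\eps,\xi\rangle .
\]
Apply (\ref{H}) to the first term and (\ref{hw}) to the second. Given $\eps$, the last inner product is normal with variance $\|\Pi\eps\|^2$, and (\ref{H}) bounds this variance too. We obtain a number $\tau=CtL\ge a$ such that
\begin{equation}\label{Hw}
\PP\big(|\,\|\Pi\omega\|^2-ad|>\tau(\sqrt{ds}+s)\big)\le e^{-s},\qquad s=1,2,\ldots
\end{equation}

Let $\omega_1$ have the law of $\omega$, and let $U$ be a random vector with $1+\mathcal I(\omega_1;U)\le J$. We bound the effect of selecting $\Pi$ by means of $U$, as in \cite{rz}. For $\Pi=\Pi(U)$, let $S$ be the least integer $s\ge1$ with $|\,\|\Pi\omega_1\|^2-ad|\le\tau(\sqrt{ds}+s)$. Under the product of the laws of $\omega_1$ and $U$, (\ref{Hw}) gives $\E e^{S/2}\le e^{3/2}$. The entropy inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$ then gives $\E S\le3J$ under the joint law.

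First take $\Pi$ to be the projection on a vector $u=u(U)$. Then $\langle\omega_1,u\rangle^2\le3\tau S\|u\|^2$, so
\begin{equation}\label{lin}
\E\langle\omega_1,u\rangle\le3\big(\tau J\,\E\|u\|^2\big)^{1/2}.
\end{equation}
Next let $M=M(U)$ be symmetric with $-I\preceq M\preceq I$, and put $\mu^2=\E\|M\|^2$. Write $M$ through its spectral projections as $\int_0^1(\mathbf 1\{M>x\}-\mathbf 1\{M<-x\})\,dx$. Each of them has expected rank at most $\min(N,\mu^2/x^2)$ and satisfies
\[
\E|\,\|\Pi\omega_1\|^2-ad|\le\tau\big(\sqrt{3J\,\E d}+3J\big).
\]
Since $\int_0^1\min(\sqrt N,\mu/x)\,dx\le1+\mu\log N$, we get
\begin{equation}\label{quad}
\E\langle\omega_1\omega_1^{\top}-aI,M\rangle\le C\tau\big(\mu\sqrt J\log N+J\big).
\end{equation}

\emph{Step 4. Two copies of the observation.} Let $\Gamma=\Gamma(\theta)$ be the projection on the eigenvectors of $\bar D$ with eigenvalues greater than one. Then
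\begin{equation}\label{rank}
\E\operatorname{rank}\Gamma\le\E\tr(\bar D\Gamma)\le w_1\le W.
\end{equation}
Let $V'=\theta+\xi'$, where, given $\theta$, the vectors $\xi,\xi'$ are standard and jointly normal. We use two couplings. In the first, $\mathbf{Cov}(\xi,\xi'\,|\,\theta)=\Gamma/2$. In the second, this covariance is zero. We claim that for both
\begin{equation}\label{J}
1+\mathcal I(V;V')\le J:=1+513\,W+16\,t^2N.
\end{equation}

Write $\xi=\xi_1+\xi_2$ and $\xi'=\xi_1'+\xi_2'$, where $\xi_1,\xi_1'$ are $\mathcal N(0,I/4)$ and are independent of each other and of $(\theta,\xi_2,\xi_2')$. Compare the law of $(\theta+\xi_1,\theta+\xi_1',\xi_2,\xi_2')$ with the law of four independent centred normal vectors with covariances $I/4$, $I/4$, $3I/4$, $3I/4$, using the chain rule for relative entropy.

By sufficiency of their average, the first two components contribute the relative entropy of $V_{8t}$ with respect to $\mathcal N(0,I)$. By (\ref{RW}), this is
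\[
R(8t)+\tfrac N2\big(8t-\log(1+8t)\big)\le512\,W+16\,t^2N.
\]
By convexity and (\ref{rank}), the last two components contribute at most $\frac12\log\frac95\cdot\E\operatorname{rank}\Gamma\le W$. Passing to the sums $V,V'$ does not increase relative entropy. Finally, $\mathcal I(V;V')$ is at most the relative entropy of $(V,V')$ with respect to any product law. This proves (\ref{J}).

In either coupling, draw $\omega_1$ from the conditional law of $\omega$ given $V$, independently of everything else given $V$. Then $\mathcal I(\omega_1;V')\le\mathcal I(V;V')$, so Step 3 applies with $U=V'$.

\emph{Step 5. Estimates of $w_0$ and $w_1$.} In the first coupling, use the Hermite expansion in an eigenbasis of $\Gamma$. All terms of $\E\langle v(V),v(V')\rangle$ are nonnegative. Keeping degrees zero and one and applying (\ref{lin}), we get
\begin{equation}\label{e1}
w_0+\tfrac12\E\|\bar D\Gamma\|^2\le\E\langle v(V),v(V')\rangle=\E\langle\omega_1,v(V')\rangle\le3\sqrt{\tau JW}.
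\end{equation}

It remains to estimate $B=\bar D(I-\Gamma)$. Put $M(y)=\E[B\,|\,V=y]$ and $\mu^2=\E\|M(V)\|^2$. Both $B$ and $M$ lie between $-aI$ and $I$. In the second coupling, $V$ and $V'$ are independent given $\theta$. By (\ref{D}) and (\ref{rank}),
\begin{align*}
\E\langle\omega_1\omega_1^{\top}-aI,M(V')\rangle
&=\E\langle B+\bar D\Gamma+v(V)v(V)^{\top},M(V')\rangle\\
&\ge\mu^2-a\,\E\tr(\bar D\Gamma)-aW\ge\mu^2-2tW.
\end{align*}
Together with (\ref{quad}), this gives $\mu^2\le C(\tau^2\log^2N+\tau)J\le C\tau J$. Therefore, by (\ref{deg}),
\begin{equation}\label{e2}
\E\|B\|^2=\E\langle B,D(V)\rangle=\E\langle M(V),D(V)\rangle\le\mu\sqrt{2W}\le C\sqrt{\tau JW}.
\end{equation}

By (\ref{t}) we have $\tau J\le CL\Lambda^{-1/2}W$. Also $w_1=\E\|B\|^2+\E\|\bar D\Gamma\|^2$. So (\ref{w}), (\ref{e1}) and (\ref{e2}) give $\gamma\le CL^{1/2}\Lambda^{-1/4}$, that is, $\Lambda\le CL^2\log^4N$. For large $C_1$ this is a contradiction.
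\end{proof}

\subsection{Proof of Theorem \ref{th1}}
Let $K$ be a test with $\alpha(K)+\beta(K,\Psi)\le1-\kappa$. Taking $C_0$ large, we may assume $N\ge20n$.

\emph{Removal of the nuisance parameter.} Given $2n$ pairs of observations, apply $K$ to the $X$'s of the first $n$ pairs and the $Y$'s of the last $n$ pairs. Call the result $\psi$. If the signs are replaced by independent fair signs, then $K$ receives two independent samples from $(F+G)/2$. Hence
\[
\E_{F,G}(\psi-\E_0\psi)\ge\kappa,\qquad(F,G)\in\Psi .
\]
Let $\Delta(Z,\eps)$ be the average of $\psi-\E_0\psi$ over all ordered choices of $2n$ pairs out of $N$. It is a $U$-statistic of order $2n$ with kernel bounded by one, so its variance is at most $2n/N$. Put
\[
\Theta_z=\{\sigma\in\{-1,1\}^N:\ \Delta(z,\sigma)\ge\kappa/2\}.
\]
By Chebyshev's inequality,
\begin{equation}\label{cheb}
\PP_{F,G}(\eps\in\Theta_Z)\ge1-\frac{8n}{\kappa^2N},\qquad(F,G)\in\Psi .
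\end{equation}
It is now enough to construct, for each fixed $z$, a chi-squared maximum that is large on $\Theta_z$.

\emph{From a subsample to Gaussian noise.} Let $\nu$ be any law on $\Theta_z$. Reveal each coordinate of $\eps$ independently with probability $\lambda=4n/N$, and erase the others. With probability at least $1/2$, at least $2n$ coordinates are revealed. In that case $\psi$ can be evaluated on $2n$ of them chosen at random. By Pinsker's inequality and the definition of $\Theta_z$, the relative entropy between the outputs for $\eps\sim\nu$ and for uniform $\eps$ is at least $\frac12\cdot2(\kappa/2)^2=\kappa^2/4$.

Put $t_0=5\lambda=20n/N$. We replace the erasure channels by the channels $\eps_i\mapsto\sqrt{t_0}\,\eps_i+\xi_i$ one at a time, as is usual in comparisons of channels \cite{km}. The reference law is a product. So, by the chain rule, it suffices to compare the contributions of the $i$th output given all the others.

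Let $b$ be the mean of $\eps_i$ given the other outputs. The erasure channel contributes at most $\lambda b^2$. The sign of the Gaussian output has mean $b\,\PP(|\xi_i|\le\sqrt{t_0})$, and this probability is at least $\frac23\sqrt{t_0}$. By Pinsker's inequality the Gaussian channel contributes at least $\frac29t_0b^2\ge\lambda b^2$. Thus no replacement decreases the relative entropy.

Let $P$ and $Q$ be the laws of $V_{t_0}$ for $\eps\sim\nu$ and for uniform $\eps$. We have shown that $\KL(P\|Q)\ge\kappa^2/4$. The log-density of $Q$ with respect to $\mathcal N(0,(1+t_0)I)$ is a sum of even functions of single coordinates. It therefore has the same nonnegative mean under $P$ and $Q$. Consequently
\begin{equation}\label{R0}
R(t_0)\ge\KL(P\|Q)\ge\kappa^2/4 .
\end{equation}

\emph{Choice of the projections.} Here $\Lambda=N^2/(20n)^3$. Put $L=cNn^{-3/2}\log^{-2}N$, with $c$ so small that $\Lambda>C_1L^2\log^4N$ for $\kappa_1=\kappa^2/4$. For large $C_0$ we have $L\ge1$. By (\ref{R0}) and Lemma \ref{l1}, every law on $\Theta_z$ violates (\ref{H}).

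Apply this to the uniform law on $\Theta_z$. We get a projection $\Pi_1$ and an integer $r_1\ge1$ such that
\[
|\,\|\Pi_1\sigma\|^2-d_1|>L(\sqrt{d_1r_1}+r_1)
\]
for more than a fraction $e^{-r_1}$ of the points $\sigma\in\Theta_z$. Delete these points, and repeat with the remaining set until it is empty. At least one of at most $2^N$ points survives all steps but the last. Hence $\sum_ie^{-r_i}\le N\log2+1\le N$.

Put $s_i=r_i+\log N\le2r_i\log N$. Then (\ref{max}) is a chi-squared maximum, and $T\ge L/(2\log N)$ on $\Theta_z$. The family depends on $z$ only through the subset $\Theta_z$ of a finite set, so $T$ is measurable. Together with (\ref{cheb}), this proves the first statement. The second follows because $\E_0T\le C$. \qed

\subsection{Comparison of moments}
Both lower bounds rest on the following lemma.

\begin{lemma}\label{l2}
Split the coordinates of $\eps$ into blocks. Let $\nu$ have density $\prod_b(1+h_b)$ with respect to the uniform law. Suppose that $h_b$ depends only on block $b$, that its multilinear expansion contains only monomials of degree greater than $k$, and that $|h_b|\le\zeta$, where $0<\zeta\le1/2$. Then every statistic $T$ of degree $k$ satisfies
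\[
(\E_\nu T^p)^{1/p}\le(1+C_k\zeta)\|T\|_p,\qquad p\ge1,
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Regard $T$ as the supremum norm of a vector-valued polynomial $P$ of degree at most $k$. Let $P^{(u)}$ be obtained from $P$ by multiplying each monomial by $u^j$, where $j$ is the number of blocks that it meets. For $u\in[0,1]$, $P^{(u)}$ is the conditional mean of $P$ after each block is redrawn uniformly with probability $1-u$. So $\|P^{(u)}\|_p\le\|P\|_p$ for these $u$.

The map $u\mapsto P^{(u)}$ is a polynomial of degree at most $k$. Interpolate it at $0,1/k,\ldots,1$. The sum of the absolute values of the Lagrange polynomials equals one at $u=1$ and is Lipschitz on $[1,2]$. Hence, for $u=1/(1-\zeta)$,
\[
\|P^{(u)}\|_p\le(1+C_k\zeta)\|P\|_p .
\]

Now draw $\eps$ from $\nu$ and form $\eps'$ as follows. Keep each block with probability $1-\zeta$, and otherwise redraw it from the density $1-(1-\zeta)h_b/\zeta$. Then $\eps'$ is uniform. On a redrawn block all nonconstant monomials of degree at most $k$ have mean zero. Therefore $\E[P^{(u)}(\eps')\,|\,\eps]=P(\eps)$, and Jensen's inequality completes the proof.
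\end{proof}

We apply the lemma as follows. We construct a random pair $(F,G)$ with finitely many values, and denote by $\PP$ the law of the data averaged over this pair. Then we verify two properties.

\begin{itemize}
\item[(a)] For $N=n$ there is a polynomial $S$ of degree at most $k+1$ such that $|S|/\|S\|_2\to\infty$ in $\PP$-probability.
\item[(b)] For $N$ in the stated range there are a law $\QQ$ of the data, an event $\mathcal G$ determined by $Z$, and laws $\nu_Z$ of $\eps$ that satisfy the assumptions of Lemma \ref{l2} on $\mathcal G$ with $\zeta=\zeta_n\to0$, such that, uniformly over events $E$,
\[
\PP(E)\le(1+o(1))\,\E_{\QQ}\big[\mathbf 1_{\mathcal G}\,\nu_Z\{\sigma:(Z,\sigma)\in E\}\big]+o(1).
\]
\end{itemize}
By (a) there are $L_n\to\infty$ and $\beta_n\to0$ with $\PP(|S|\le L_n\|S\|_2)\le\beta_n^2$. Let $\Psi_n$ consist of the values of $(F,G)$ for which this event has $\PP_{F,G}$-probability at most $\beta_n$. Then $|S|$ separates $\Psi_n$, and $\Psi_n$ has prior probability at least $1-\beta_n$.

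By (b), Lemma \ref{l2} and Markov's inequality, $\PP(T_n>L\|T_n\|_p)\le L^{-p}+o(1)$. The infimum over $\Psi_n$ is at most this probability divided by $1-\beta_n$, which gives (\ref{low}). So it remains to verify (a) and (b) in each case.

Below, the \emph{label} of an observation is $+1$ for an $X$ and $-1$ for a $Y$. Given $Z$, the two observations of the $i$th pair have labels $\pm\eps_i$.

\subsection{Proof of Theorem \ref{th2}}
We place a random system of noisy parity constraints (see, for example, \cite{fpv}) in the pooled distribution. Each constraint is divided among $k+1$ cells by secret sharing \cite{sh}, so that it becomes visible only when all of these cells are observed.

Put $\eta=(\log n)^{-2}$, $\rho=n^{-k-1}\log^5n$ and $M=2n^4$. Give signs $\delta_v$ to the vertices $v=1,\ldots,M$, uniformly subject to $\sum_v\delta_v=0$. For each set $e$ of $k+1$ vertices, independently draw a bit $x_e$ with
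\[
\PP(x_e=1\,|\,\delta)=\rho\Big(1+\eta\prod_{v\in e}\delta_v\Big).
\]
Then draw bits $y_{e,v}$, $v\in e$, uniformly subject to $\sum_{v\in e}y_{e,v}=x_e\pmod2$. Any $k$ of them are independent and fair, whatever the value of $x_e$.

Divide $[0,1]$ into equal cells indexed by all possible words $(v,(y_{e,v})_{e\ni v})$. Our random bits select one cell for each vertex. Let $F$ be uniform on the selected cells with $\delta_v=1$, and let $G$ be uniform on those with $\delta_v=-1$.

\emph{The likelihood.} Let $N\le n^{1+1/k}/\log^3n$. Then $\rho N^k\to0$ and $N^2/M\to0$. So the $2N$ observations belong to different vertices with probability tending to one, and we condition on this event. The vertices then form a uniform sample without replacement.

From now on $e$ runs over sets of $k+1$ observations, and $\ell_e$ is the product of their labels. The data determine the corresponding bits $x_e$. These bits are independent, with means $\rho(1+\eta\ell_e)$. Given the vertices and these bits, the law of the rest of the data does not involve the labels.

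Let $\QQ$ be the same law with $\eta=0$. It is exchangeable, so under $\QQ$ the signs are uniform given $Z$. Call $e$ an \emph{edge} if $x_e=1$. Then
\begin{equation}\label{lr}
\frac{d\PP}{d\QQ}=\prod_{x_e=1}(1+\eta\ell_e)\prod_{x_e=0}\Big(1-\frac{\rho\eta\ell_e}{1-\rho}\Big).
\end{equation}

\emph{The edges form a forest.} Consider the bipartite graph of edges and pairs, in which an edge is linked to a pair once for each observation that they share. Put $j_0=\lceil\log n\rceil$. Let $\mathcal G$ be the event that this graph has no cycles or double links, and that each of its components contains fewer than $j_0$ edges. This event is determined by $Z$.

Put $q=C\rho N^k$, with $C$ depending only on $k$. Count a double link as a cycle through one edge. The expected number of cycles through $j\ge1$ edges is at most $N^j\big(4(2N)^{k-1}\cdot2\rho\big)^j\le q^j$.

To count trees with $j$ edges, explore them in breadth-first order from a root pair. The places where the successive edges are attached form a nondecreasing sequence, so there are at most $2^{(k+1)j}$ choices for them. Each edge then has at most $2(2N)^k$ possibilities. Thus the expected number of such trees is at most $Nq^j$. Since $q\to0$,
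\[
\PP(\mathcal G^c)\le\sum_{j\ge1}q^j+Nq^{j_0}\to0 .
\]

\emph{Property {\rm(b)}.} The sum of $\ell_e$ over all $e$ is the coefficient of $u^{k+1}$ in $(1-u^2)^N$, so its absolute value is at most $N^k$. On $\mathcal G$ there are at most $N$ edges. Using $1+x\le e^x$, we see that on $\mathcal G$ the second product in (\ref{lr}) is at most $\exp(2\rho(N^k+N))=1+o(1)$.

Let $\nu_Z$ have the first product as its density, and take the components of the graph as blocks. Each $\ell_e$ is, up to sign, a monomial of degree $k+1$ in $\eps$. Any collection of two or more edges of a forest contains two edges that each meet at least $k$ pairs met by no other edge of the collection. So the corresponding product of monomials has degree at least $2k>k$. Thus Lemma \ref{l2} applies with $\zeta=(1+\eta)^{j_0}-1\to0$, and (b) holds.

\emph{Property {\rm(a)}.} Let $N=n$. Let $S$ be the sum of $\ell_e$ over the edges that meet $k+1$ different pairs, and put $S=0$ if two observations share a vertex. There are $H=2^{k+1}\binom n{k+1}$ sets $e$ that meet $k+1$ different pairs, and their $\ell_e$ sum to zero. Hence $\E S=\rho\eta H$ and $\mathbf{Var}\,S\le2\rho H$. On $\mathcal G$, the quantity $\|S\|_2^2$ equals the number of terms in $S$, and this number has mean $\rho H$. Since $\eta^2\rho H$ is of order $\log n$, (a) follows. \qed

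\subsection{Proof of Theorem \ref{th3}}
Put $B=\lceil n^{9/7}\rceil$, $q=n^{-3/7}\log n$ and $\eta=(\log n)^{-1/7}$. Divide $[0,1]$ into $B$ equal groups, each group into three equal parts, and each part into two equal cells. Let $u(x)=1$ on the left cell of each part and $u(x)=-1$ on the right cell.

Each group is independently \emph{complete} with probability $q$. In a complete group, draw signs $\sigma_1,\sigma_2,\sigma_3$ uniformly subject to $\sigma_1\sigma_2\sigma_3=1$, and put
\[
f=1+\eta\sigma_ju,\qquad g=1-\eta\sigma_ju\qquad\text{on part }j.
\]
In any other group, put $f=g=0$ on one part chosen at random, and $f=g=3/2$ on the other two. Both densities are bounded by $2$, and each gives mass $1/B$ to every group. Let $\QQ$ be the law of the data for $\eta=0$. It is exchangeable.

\emph{The likelihood.} Condition on the parts into which the $2N$ observations fall. This information has the same law under $\PP$ and $\QQ$, and the groups remain independent given it. For an observation $x$, let $\chi_x$ be its label multiplied by $u(x)$, and let $j(x)$ be the number of its part. Under $\QQ$ the $\chi_x$ are independent fair signs, and
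\[
\frac{d\PP}{d\QQ}=\prod_{b=1}^B(1+\pi_bh_b),\qquad h_b=\E_\sigma\prod_{x\text{ in group }b}(1+\eta\sigma_{j(x)}\chi_x)-1 .
\]
Here $\pi_b$ is the conditional probability that group $b$ is complete.

Let $N_b$ be the number of observations in group $b$. Then $h_b=0$ if $N_b\le1$, and the conditional $\QQ$-mean of $h_b^2$ is always at most $2^{N_b}$. Call a group a \emph{triple} if it has exactly one observation in each part. For a triple, $\pi_b=1$ and $h_b=\eta^3\ell_b$, where $\ell_b$ is the product of its three signs $\chi_x$.

Let $\PP^*$ have density $\prod_{\text{triples}}(1+\eta^3\ell_b)$ with respect to $\QQ$. Consider a group that is not a triple. If one of its parts contains no observation, then Bayes' formula gives $\pi_b\le3q/(1-q)$. Otherwise the group is complete and $N_b\ge4$.

The counts $N_b$ are independent of the types of the groups. With $\lambda=2N/B\to0$, they satisfy $\E[2^{N_b}\mathbf 1\{N_b\ge j\}]\le C\lambda^j$ for $j=2,4$. We bound the relative entropy in each group by the chi-squared divergence. For $N\le n^{15/14}/\log^3n$ this gives
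\[
\KL(\PP\|\PP^*)\le CB(q^2\lambda^2+q\lambda^4)\le C\Big(\frac{q^2N^2}{B}+\frac{qN^4}{B^3}\Big)\to0.
\]

\emph{Property {\rm(b)}.} Let $\mathcal G$ be the event that all observations lying in triples belong to different pairs. Three given observations form a triple with probability at most $q/B^2$. Two given disjoint sets of three observations both form triples with probability at most $(q/B^2)^2$. Hence, under $\PP$ and under $\PP^*$, the probability of $\mathcal G^c$ is at most
\[
C\big(qN^2/B^2+q^2N^5/B^4\big)\to0.
\]
On $\mathcal G$ the $\ell_b$ are, up to sign, cubic monomials in disjoint sets of the signs $\eps_i$. So the conditional law $\nu_Z$ of $\eps$ under $\PP^*$ satisfies the assumptions of Lemma \ref{l2} with $k=2$ and $\zeta=\eta^3$. By Pinsker's inequality, (b) holds.

\emph{Property {\rm(a)}.} Let $N=n$ and $S=\sum_{\text{triples}}\ell_b$. The number of groups with $N_b=3$ has mean of order $n^3/B^2\to\infty$, and its second moment is asymptotic to the square of its mean. Each such group is independently a triple with probability $2q/9$. So the number $H$ of triples is of order $qn^3/B^2$, that is, of order $\log n$, in probability.

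Given the parts, $S$ is a sum of $H$ independent signs with mean $\eta^3$, and $\|S\|_2^2=H$ on $\mathcal G$. Since $\eta^6\log n\to\infty$, (a) follows. \qed

\end{document}
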